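# Distributionally Robust Learning with Weakly Convex Losses: The Minimax Rate Along the Trajectory Is $N^{-4/9}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust learning with the mean–semideviation risk measure and weakly convex losses. A method is judged by the squared norm of the Moreau envelope gradient, averaged over the $N$ points at which it evaluates the loss. Without robustness, the stochastic subgradient method achieves $N^{-1/2}$. With robustness, the best known rate is $N^{-1/3}$. We prove that the minimax rate is $N^{-4/9}$, up to logarithmic factors, at every positive robustness level. We also determine the trade-off between this average and the error of a final output. For $a\in[4/9,1/2]$, final error $N^{-a}$ can be combined with average error $N^{5a/4-1}$ and with nothing smaller. The upper bound uses a tracking error that is deliberately swept through zero. The lower bound holds for all randomized methods, even with smooth losses.

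## 1 Introduction

The subject of this paper is the problem
$$
\min_{x\in X}\ \max_{\mathbb Q\in\mathcal M(\mathbb P)}\ \mathbb E_{D\sim\mathbb Q}[\ell(x,D)]. \tag{1}
$$
Here $x\in X\subset\mathbb R^n$ is a model, $\ell$ is a loss that may be non-convex and non-smooth, and $\mathcal M(\mathbb P)$ is a set of distortions of the data distribution $\mathbb P$.

Fix a robustness level $\varkappa\in[0,1]$, and let $\mathcal M(\mathbb P)$ consist of the laws with density $1+\xi-\mathbb E\xi$, where $0\le\xi\le\varkappa$. The inner maximum is then the mean–semideviation of the loss (Ruszczyński and Shapiro, 2006). Thus (1) asks us to minimize
$$
F(x)=f(x,h(x)),\qquad h(x)=\mathbb E[\ell(x,D)],\qquad f(x,u)=\mathbb E\big[u+\varkappa(\ell(x,D)-u)_+\big]. \tag{2}
$$

Let $G(x)$ be the norm of the gradient of the Moreau envelope of this problem. A method evaluates sampled losses at points $x_1,\dots,x_N$ and returns a point $\bar x$. Its *average error* and *final error* are
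$$
\mathcal A_N=\frac1N\sum_{j=1}^N\mathbb E[G(x_j)^2],\qquad \mathcal E_N=\mathbb E[G(\bar x)^2].
$$
The usual guarantees for a uniformly drawn iterate are bounds on $\mathcal A_N$. It is also the relevant cost in online learning, where each data point is served by the model being evaluated.

For $\varkappa=0$, the stochastic subgradient method has $\mathcal A_N=\mathcal O(N^{-1/2})$ (Davis and Drusvyatskiy, 2019). For $\varkappa>0$ and smooth losses, Zhu, Gürbüzbalaban and Ruszczyński (2023) obtained $\mathcal A_N=\mathcal O(N^{-1/3})$ with a single time-scale method. For weakly convex losses they obtained the same sample complexity, $\mathcal O(\varepsilon^{-3})$ for $\mathbb E[G^2]\le\varepsilon$, with a SPIDER variant. This leaves open how much of the gap between $1/3$ and $1/2$ is caused by robustness itself.

**Contributions.** We answer this question. The following rates are dimension-free and omit logarithmic factors.

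- We construct a method with $\mathcal A_N\lesssim N^{-4/9}$ for weakly convex losses (Theorem 1). It evaluates each sample at one point. This lowers the sample complexity of a uniformly drawn query point to $\varepsilon^{-9/4}$.
- For every $\varkappa>0$, every method has $\mathcal A_N\gtrsim N^{-4/9}$ on some instance (Theorem 2). Hence no choice of stepsizes, momentum or tracking filter gives a single time-scale method the risk-neutral guarantee for a random iterate.
- We find all optimal pairs of exponents for $(\mathcal E_N,\mathcal A_N)$ (Corollary 1). In particular, the best possible final error $N^{-1/2}$ is attainable, but it forces the average error up to $N^{-3/8}$.

The exponent has an informal explanation. Reaching $G\approx1/W$ can require a path of length $W$, with $W^3$ queries per unit of length. On each unit of length the mean $h$ must be learned afresh, so it is known only to accuracy $W^{-3/2}$. Because $f(x,\cdot)$ has kinks, this error enters $G^2$ linearly. The trip therefore costs $W^4\cdot W^{-3/2}=W^{5/2}$, while staying put costs $N/W^2$. The two are equal when $W^{-2}=N^{-4/9}$.

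**Related Work.** We convert all complexities to the criterion $G^2\le\varepsilon$.

*Upper bounds.* Ruszczyński (2021) and Gürbüzbalaban, Ruszczyński and Zhu (2022) proved asymptotic convergence of single time-scale methods for non-smooth compositions. The order $\varepsilon^{-3}$ recurs for weakly convex coupled compositions (Hu, Zhu and Yang, 2023) and in the function-value complexity of expectation constraints (Liu and Xu, 2025). The order $\varepsilon^{-5/2}$ is known for smooth inner maps with a deterministic convex outer function (Zhang and Xiao, 2022). For weakly convex inner maps it is known for an objective whose outer function has been smoothed (Chen et al., 2025). These are guarantees for a returned point.

*Lower bounds.* The rate $N^{-1/2}$ is optimal for one-level problems (Arjevani et al., 2023), even with exact subgradients in the non-smooth case (Li and Pan, 2026). Zhang and Lan (2020) showed that a non-smooth outer function slows down strongly convex compositions. Wu, Gu and Yang (2026) proved an $\varepsilon^{-3}$ bound for zero-respecting methods on general nonconvex–concave problems, which lack the structure (2). We know of no earlier lower bound that separates (2) from risk-neutral weakly convex learning.

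*Borrowed ideas.* Average stationarity is a form of local regret (Hazan, Singh and Zhang, 2017). A conflict between cumulative and final error is known for bandits (Bubeck, Munos and Stoltz, 2009). Our method uses several standard tools:

- inexact proximal steps (Davis and Grimmer, 2019);
- primal–dual stochastic approximation (Nemirovski et al., 2009);
- median boosting (Nemirovski and Yudin, 1983);
- linearized tracking (Ruszczyński, 2021);
- subgradients at a random point of a segment, as in Cutkosky, Mehta and Orabona (2023).

The lower bound uses the randomly rotated chains of Carmon et al. (2020) and the Bernoulli masking of Arjevani et al. (2023). The new elements are the one-way sweep of the tracking error, and a chain that forces a method to keep re-learning the mean.

**Notation and Preliminaries.** A function is $\delta$-weakly convex if adding $\frac\delta2\|\cdot\|^2$ makes it convex. Let $\varphi$ equal $F$ on $X$ and $+\infty$ elsewhere. With $\delta$ from Assumption 2 below, put $\bar\rho=4\delta$ and
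$$
\hat x=\operatorname*{argmin}_y\Big\{\varphi(y)+\frac{\bar\rho}2\|y-x\|^2\Big\}.
$$
The gradient of the Moreau envelope at $x$ is $\bar\rho(x-\hat x)$, so
$$
G(x)=\bar\rho\|x-\hat x\|,\qquad \operatorname{dist}(0,\partial\varphi(\hat x))\le G(x). \tag{3}
$$
Any other fixed $\bar\rho>(1+\varkappa)\delta$ changes $G$ by a bounded factor, because $G(x)$ is always comparable to $\inf_y\{\|x-y\|+\operatorname{dist}(0,\partial\varphi(y))\}$.

The letters $c,C$ and the symbol $\mathcal O$ involve only the constants $\varkappa,\delta,L,\sigma,\Delta$. They never depend on $n$, $X$ or $N$.

## 2 A Stochastic Compositional Method with Sweeping

**Assumption 1.** The set $X$ is convex and compact, and a point $x^0\in X$ with $F(x^0)-\min_XF\le\Delta$ is given.

**Assumption 2.** On an open convex neighborhood of $X$, each $\ell(\cdot,D)$ is $\tilde\delta(D)$-weakly convex and $\tilde L(D)$-Lipschitz, with $\mathbb E[\tilde\delta]\le\delta$ and $\mathbb E[\tilde L^2]\le L^2$.

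**Assumption 3.** For all $x\in X$, $\operatorname{Var}[\ell(x,D)]\le\sigma^2$.

The positive constants $\delta,L,\sigma,\Delta$ are known. A *method* works in rounds. In each round it chooses one or more points of $X$, using past observations and internal randomness. A fresh sample $D$ is then drawn, and the method sees $\ell(x,D)$ and a measurably selected subgradient at each chosen point. Each point counts as one *query*, and there are $N$ queries in total. This model includes SPIDER-type methods.

**Remark 1.** Replacing $\ell(x,D)$ by $(\delta/L^2)\,\ell(Lx/\delta,D)$ gives $\delta=L=1$. We use this normalization from now on.

Using a guess $u$ in place of $h(x)$ amounts to working with a shifted objective, with *offset* $b=u-h(x)$. For $b\in\mathbb R$ define
$$
F_b(x)=f(x,h(x)+b),\qquad E_b(x)=\min_{y\in X}\{F_b(y)+2\|y-x\|^2\}.
$$
Let $P_b(x)$ be the minimizer and $d_b(x)=\|P_b(x)-x\|$. Then $G=4d_0$.

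**Lemma 1.** The function $F_b$ is $2$-weakly convex and $2$-Lipschitz. For $x,y\in X$,
$$
|E_b(x)-E_{b'}(x)|\le|b-b'|,\qquad d_b(x)\le1,\qquad d_0(y)\le d_b(x)+3\|y-x\|+\sqrt{|b|}. \tag{4}
$$

*Proof.* We have $f(x,u)=\mathbb E[(1-\varkappa)u+\varkappa\max(\ell(x,D),u)]$. So $f+\frac12\|x\|^2$ is jointly convex, and $f$ is nondecreasing in $u$ and $1$-Lipschitz in each argument. Therefore
$$
F_b(y)=\min_v\{f(y,v)+(h(y)+b-v)_+\}. \tag{5}
$$
The expression in braces becomes jointly convex after adding $\|y\|^2$, which proves weak convexity. The Lipschitz bound and $|F_b-F_{b'}|\le|b-b'|$ are immediate. They give the first inequality in (4), and also $2d_b^2\le F_b(x)-F_b(P_b(x))\le2d_b$.

At any $y'\in X$, the proximal objective exceeds its minimum by at least $\|y'-P_b(x)\|^2$. Adding two such inequalities gives $\|P_b(x)-P_0(x)\|^2\le|b|$, and in the same way $\|P_0(x)-P_0(y)\|\le2\|x-y\|$. The triangle inequality completes the proof. ∎

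An *increment sample* for $(x,y)$ is $\langle g,y-x\rangle$, where $g$ is a sampled subgradient at a uniformly random point of the segment $[x,y]$. Along this segment $\ell(\cdot,D)$ is Lipschitz, and every subgradient gives its derivative wherever that derivative exists. Hence an increment sample has mean $h(y)-h(x)$ and second moment at most $\|y-x\|^2$.

The method has one tuning parameter, an integer $m$. The other parameters are
$$
C_0=1296,\quad \gamma=\frac{C_0}m,\quad \lambda=\frac1{16C_0},\quad \alpha=\frac{900C_0}m,\quad \tau=\frac1{\sqrt m},
$$
$$
q=2\lceil8\ln N\rceil+1,\qquad \bar K=\Big\lfloor\frac{\Delta+4}\alpha\Big\rfloor+1 .
$$

The following routine approximates $P_b(x)$ for $b=u-h(x)$, although $b$ is unknown.

> **Routine Prox$(x,u)$.** Make $q$ independent runs from $(y_0,v_0,p_0)=(x,u,0)$. In step $t=0,\dots,m-1$ of a run, query $y_t$ to obtain a loss $\ell_t$ and a subgradient $g_t$. Draw an increment sample $j_t$ for $(x,y_t)$, put $I_t=\mathbf 1\{\ell_t\ge v_t\}$, and set
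> $$
> \begin{aligned}
> y_{t+1}&=\Pi_X\big(y_t-\gamma[(\varkappa I_t+p_t)g_t+4(y_t-x)]\big),\\
> v_{t+1}&=v_t-\gamma(1-\varkappa I_t-p_t),\\
> p_{t+1}&=\Pi_{[0,1]}\big(p_t+\lambda(j_t+u-v_t)\big).
> \end{aligned}
> $$
> Each run yields the average of $y_0,\dots,y_{m-1}$. Return the average whose median distance to the $q$ averages is smallest.

> **Algorithm 1.**
>
> 1. *Start.* For $i=1,\dots,q$, let $w^{0,i}$ be the mean of $m$ sampled losses at $x^0$, and put $V_0=\sigma^2/m$. Throughout, $w^k$ is the median of the $w^{k,i}$, and $\eta_k=8\sqrt{V_k}$. Put $u^0=w^0-\eta_0$.
> 2. *Sweep.* For $k=0,1,\dots$:
>    - Set $x^{k+1}=\mathrm{Prox}(x^k,u^k)$ and $s_k=\|x^{k+1}-x^k\|$.
>    - For each $i$, let $J^{k,i}$ be the mean of $m$ increment samples for $(x^k,x^{k+1})$, and let $H^{k+1,i}$ be the mean of $m$ sampled losses at $x^{k+1}$. Let $J^k$ be the median of the $J^{k,i}$.
>    - Update
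> $$
> \begin{aligned}
> w^{k+1,i}&=(1-\tau)(w^{k,i}+J^{k,i})+\tau H^{k+1,i},\\
> V_{k+1}&=(1-\tau)^2(V_k+s_k^2/m)+\tau^2\sigma^2/m,\\
> u^{k+1}&=\max\{u^k+J^k+\alpha-s_k^2/50,\ \ w^{k+1}-\eta_{k+1}\}.
> \end{aligned}
> $$
>    - Stop with $K=k+1$ if $u^{k+1}>w^{k+1}+\eta_{k+1}$ or $k+1=\bar K$.
> 3. *Select.* Call $k<K$ *short* if $s_k^2\le150\alpha$. Run bisection on the ordered list of short indices, using the following test of an index $k$.
>    - Let $a$ run downward through the numbers $2^j\alpha$, from the smallest one that is at least $1$ to $2\alpha$.
>    - For each $a$, estimate $u^k-h(x^k)$ using the median of $q$ means of $\lceil4\sigma^2/a^2\rceil$ sampled losses at $x^k$.
>    - If the estimate exceeds $2a$, end the test and continue among earlier indices. If it is below $-2a$, end the test and continue among later indices.
>    - If neither happens for any $a$, accept $\bar x=x^k$.
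>
>    If no index is accepted, put $\bar x=x^0$.
> 4. *Commit.* Spend all remaining queries at $\bar x$.

The filters $w^{k,i}$ keep the offset at roughly $m^{-3/4}$. This is too coarse to certify $G^2\lesssim1/m$. The update of $u^k$ therefore pushes the offset up during short steps and down during long ones. The offset must eventually become positive, and it can only do so during a short step. At that moment the iterate is nearly stationary for the true objective. Step 3 locates such a moment afterwards.

## 3 Convergence rate for weakly convex losses

In this section $m_0\le m\le c\sqrt N/\ln N$, with $m_0$ large enough and $c$ small enough. Steps 1–3 use $\mathcal O(qm^2\ln m)$ queries, so they fit into the budget. Write $b_k=u^k-h(x^k)$ and $d_k=d_{b_k}(x^k)$. The function $d_0(\cdot)$ is always written with its argument.

**Lemma 2.** Let $b=u-h(x)$, $\hat x=P_b(x)$ and $d=d_b(x)$. Each run of Prox$(x,u)$ satisfies
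$$
\frac1m\sum_{t<m}\mathbb E\|y_t-\hat x\|^2\le\frac{4d^2}{C_0}+\frac{25C_0}m. \tag{6}
$$
With probability at least $1-e^{-q/8}$, the output $x^+$ and $s=\|x^+-x\|$ satisfy
$$
s\le2,\qquad d\le\tfrac32(s+\sqrt\alpha),\qquad E_b(x^+)\le E_b(x)-\tfrac12s^2+3\alpha. \tag{7}
$$

*Proof.* For $z=(y,v)\in X\times\mathbb R$ and $p\in[0,1]$, let
$$
\Lambda(z,p)=f(y,v)+p\,(h(y)-h(x)+u-v)+2\|y-x\|^2.
$$
The function $\Lambda(\cdot,p)-\|y\|^2$ is convex. By (5), $\inf_z\max_p\Lambda=E_b(x)$. The point $z^*=(\hat x,h(\hat x)+b)$ has $\Lambda(z^*,p)=E_b(x)$ for every $p$. The minimax theorem provides $p^*$ such that $z^*$ minimizes $\Lambda(\cdot,p^*)$. Consequently
$$
\Lambda(z,p^*)-\Lambda(z^*,p)\ge\|y-\hat x\|^2\quad\text{for all }z,p.
$$

The routine is projected stochastic descent–ascent on $\Lambda$ with unbiased directions. The primal direction has second moment at most $9+32\|z_t-z_0\|^2$, and the dual direction at most $2\|z_t-z_0\|^2$. Put
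$$
U_t=\|z_t-z^*\|^2+\frac\gamma\lambda(p_t-p^*)^2.
$$
Expanding the squares and using the preceding inequality gives
$$
\mathbb E U_{t+1}\le\mathbb E U_t-2\gamma\,\mathbb E\|y_t-\hat x\|^2+9\gamma^2+(32\gamma^2+2\gamma\lambda)\,\mathbb E\|z_t-z_0\|^2 .
$$
Since $\|z^*-z_0\|^2\le2d^2$, we have $\|z_t-z_0\|^2\le2U_t+4d^2$ and $U_0\le2d^2+16C_0^2/m$. For $m\ge256C_0^2$ we also have $32\gamma^2+2\gamma\lambda\le1/(4m)$. Thus
$$
a_t=\mathbb EU_t+2d^2+2\gamma\sum_{j<t}\mathbb E\|y_j-\hat x\|^2
$$
satisfies $a_{t+1}\le(1+\frac1{2m})a_t+9\gamma^2$. It follows that $a_m\le2(4d^2+25C_0^2/m)$, which gives (6).

Let $r^2$ be four times the right side of (6). Each average is within $r$ of $\hat x$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-q/8}$. The selected average then has median distance at most $2r$, so it is within $3r$ of $\hat x$. That is,
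$$
\|x^+-\hat x\|^2\le d^2/9+\alpha .
$$
Hence $|s-d|\le d/3+\sqrt\alpha$. This gives the first two claims of (7), and also $s^2\le\frac{32}9d^2+2\alpha$. Finally,
$$
E_b(x^+)\le F_b(\hat x)+2\|x^+-\hat x\|^2\le E_b(x)-\tfrac{16}9d^2+2\alpha\le E_b(x)-\tfrac12s^2+3\alpha .\qquad∎
$$

Next we control all estimation errors simultaneously.

**Lemma 3.** There is an event $\Omega$ of probability $1-\mathcal O(1/N)$ on which every call of Prox satisfies (7), every estimate in Step 3 has error at most its $a$, and for all executed indices
$$
|J^k-h(x^{k+1})+h(x^k)|\le\frac\alpha2+\frac{s_k^2}{100},\qquad |w^k-h(x^k)|\le\eta_k\le\frac14. \tag{8}
$$

*Proof.* By Chebyshev's and Hoeffding's inequalities, the error of $J^k$ is at most $2s_k/\sqrt m\le s_k^2/100+100/m$, except with probability $e^{-q/8}\le N^{-2}$. The same argument covers Step 3. If (7) holds in all calls, then $s_k\le2$, and the recursion for $V_k$ gives $\sigma^2/m^2\le V_k\le Cm^{-1/2}$. In particular $\eta_k\le1/4$.

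It remains to treat $w^k$. The filters influence the path, so they are not independent. Fix $k\le\bar K$, and imagine the sweep continued up to $\bar K$. We can write
$$
w^{k,i}-h(x^k)=\sum_{j=0}^k(1-\tau)^{k-j}\nu^{j,i},
$$
where $\nu^{j,i}$ is the new sampling error entering $w^{j,i}$. Given the history up to the computation of $x^j$, the errors $\nu^{j,1},\dots,\nu^{j,q}$ are independent and centered. Their variances have a common bound $v_j$ determined by that history, and $V_k=\sum_j(1-\tau)^{2(k-j)}v_j$.

Let $M^i_j$ and $A_j$ be the partial sums of these two series. Fix $v>0$, and freeze both just before $A_j$ would exceed $v$. Each process
$$
Z^i_j=2+\big((M^i_j)^2-A_j\big)/v
$$
is a supermartingale that starts from $2$ and is at least $1+(M^i_j)^2/v$. By conditional independence, their product is a supermartingale too.

If $V_k\le v$ and $|w^k-h(x^k)|>4\sqrt v$, the final product is at least $17^{q/2}$. This has probability at most $(2/\sqrt{17})^q\le N^{-2}$. One of $\mathcal O(\ln m)$ fixed powers of $4$ lies in $[V_k,4V_k)$. A union bound over these values, over $k$, and over the events considered earlier finishes the proof. ∎

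The next lemma shows that the sweep ends quickly and keeps the offset small on average.

**Lemma 4.** On $\Omega$, the sweep ends with $b_K>0$, and
$$
\sum_{k<K}(s_k^2+d_k^2)\le C,\qquad \sum_{k<K}|b_k|\le Cm^{1/4}. \tag{9}
$$

*Proof.* By (8), $b_0\le0$ and
$$
b_k+\frac\alpha2-\frac{3s_k^2}{100}\ \le\ b_{k+1}\ \le\ \max\Big\{b_k+\frac{3\alpha}2-\frac{s_k^2}{100},\ 0\Big\}. \tag{10}
$$
Suppose that $u^j\le w^j+\eta_j$ for all $j\le k$. Then $|b_j|\le2\eta_j\le1/2$ for these $j$. Put $S=\sum_{j<k}s_j^2$. The left inequality in (10) bounds the total downward movement of the offset by $0.03S$, and it gives
$$
\sum_{j<k}|b_{j+1}-b_j|\le1+0.06S,\qquad \alpha k\le2+0.06S.
$$
By (4) and (7),
$$
E_{b_{j+1}}(x^{j+1})\le E_{b_j}(x^j)-\tfrac12s_j^2+3\alpha+|b_{j+1}-b_j|.
$$
Also $E_{b_0}(x^0)-E_{b_k}(x^k)\le\Delta+1$. Summing over $j<k$ yields $S/2\le\Delta+8+0.24S$. Thus $S\le4(\Delta+8)$ and $\alpha k\le\Delta+4$, so $k<\bar K$.

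The sweep therefore ends with $u^K>w^K+\eta_K$, which implies $b_K>0$. The first bound in (9) follows from the bound on $S$, from (7), and from $\alpha K\le C$.

Summing the recursion for $V_k$ gives
$$
\tau\sum_{k<K}V_k\le\frac1m\Big(\sigma^2+\sum_{k<K}s_k^2+K\tau^2\sigma^2\Big)\le\frac Cm.
$$
Hence $\sum_{k<K}|b_k|\le16\big(K\sum_{k<K}V_k\big)^{1/2}\le Cm^{1/4}$. ∎

**Lemma 5.** On $\Omega$, Step 3 accepts a point with $G(\bar x)^2\le C/m$. The sum of $G^2$ over its queries is at most $Cqm\ln m$.

*Proof.* If $k$ is not short, (10) gives $b_{k+1}\le\max\{b_k,0\}$. Since $b_0\le0<b_K$, short indices exist. Denote them by $k_1<\dots<k_l$. By (10),
$$
b_{k_1}\le0,\qquad b_{k_{i+1}}\le\max\{b_{k_i}+\tfrac32\alpha,\,0\},\qquad b_{k_l}>-\tfrac32\alpha.
$$
A test that sends the search to earlier indices proves $b_k>2\alpha$. One that sends it to later indices proves $b_k<-2\alpha$. The displayed inequalities show that the search cannot leave either end of the list, and cannot end between two neighbors. So it accepts an index after $\mathcal O(\ln m)$ tests, and that index has $|b_k|\le6\alpha$.

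For a short index, (4) and (7) give $G(x^k)^2\le C(\alpha+|b_k|)$. This proves the first claim.

Whenever a test uses accuracy $a$, we have $|b_k|\le6a$, because either $a\ge1$ or accuracy $2a$ was inconclusive. The queries made at accuracy $a$ thus contribute at most $Cq/a$. Summing over $a$ gives $Cqm$ per test. ∎

**Theorem 1.** Under Assumptions 1–3, for $m_0\le m\le c\sqrt N/\ln N$, Algorithm 1 satisfies
$$
\mathcal E_N\le\frac Cm,\qquad \mathcal A_N\le C\Big(\frac1m+\frac{m^{5/4}\ln N}N\Big).
$$

*Proof.* Since $G\le4$, the complement of $\Omega$ contributes $\mathcal O(1/N)$ to either error. Lemma 5 then gives the bound on $\mathcal E_N$. In the sum $N\mathcal A_N$, Steps 1, 3 and 4 contribute at most $Cqm$, $Cqm\ln m$ and $CN/m$, respectively.

Iteration $k$ of the sweep makes $4qm$ queries. By (4), each query point $y$ satisfies
$$
G(y)^2\le C\big(G(x^k)^2+\|y-x^k\|^2\big).
$$
Inside Prox, both queries of step $t$ are within $\|y_t-x^k\|$ of $x^k$. By (6), their squared distances have conditional expected sum at most $Cqm(d_k^2+\alpha)$. The other queries are within $s_k$ of $x^k$.

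On $\Omega$, (4) and (9) give
$$
\sum_{k<K}\big(G(x^k)^2+d_k^2+s_k^2+\alpha\big)\le Cm^{1/4}.
$$
Off $\Omega$ we use $d_k\le1$, $G\le4$ and $K\le\bar K$. The sweep therefore contributes at most $Cqm^{5/4}$. ∎

**Remark 2.** The choice $m\asymp(N/\ln N)^{4/9}$ gives $\mathcal A_N=\mathcal O\big((\ln N/N)^{4/9}\big)$. A uniformly drawn query point then has $\mathbb E[G^2]\le\varepsilon$ after $\mathcal O(\varepsilon^{-9/4}\ln(1/\varepsilon))$ samples. The largest admissible $m$ gives $\mathcal E_N=\mathcal O(\ln N/\sqrt N)$.

## 4 A matching lower bound for smooth losses

Fix $\varkappa\in(0,1]$, a large $N$, and an integer $W$ with $N^{1/10}\le W\le N$. Put
$$
T=W^2,\qquad p=W^{-2},\qquad \eta=W^{-3/2},\qquad \varsigma^2=1/\ln W .
$$
Auxiliary symbols in this section are independent of those in Sections 2 and 3.

The decision is $x=(z,t,y)$, and
$$
X=\{z\in\mathbb R^{n'}:\|z\|\le W\}\times[0,W]\times[-1,1],\qquad n'=T+100(N+1)TW^4,
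$$
with $x^0=0$. The variable $z$ carries a chain of $T$ hidden directions. The $k$-th direction can be discovered only near $t=k/W$. The variable $y$ has to match an unknown mean that changes with $t$.

Fix smooth functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $Q(0)=0$ and $-1\le Q'\le0$. Also $Q'=0$ on $[-1,1]\cup[4,\infty)$, and $Q'=-1$ on $(-\infty,-2]\cup[2,3]$.
- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$.
- $\chi$ is bounded, nonnegative and nondecreasing, with $\chi'=1$ on $[-2,2]$.
- $\beta$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.
- $\zeta$ vanishes outside $(-1,1)$, is at least $1/2$ on $[-\frac12,\frac12]$, and satisfies $\zeta(t)^2+\zeta(t-1)^2=1$ on $[0,1]$.

Let $\omega(r)=\int_{-\infty}^r\zeta^2$. For orthonormal $v_1,\dots,v_T$, write $s_k=W\langle v_k,z\rangle$, $r=Wt$ and $\psi_k=\psi(s_k)$, with the conventions $\psi_0=1$ and $\psi_{T+1}=0$. Define
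$$
H=\frac1{W^2}\Big[\sum_{k=1}^TQ(s_k)+\sum_{k=0}^T(1-2\psi_k)\,\omega(r-k)\Big],
$$
$$
\Gamma=\frac{a_0}{W^2}\sum_{k=1}^T\chi(s_k)\,\beta(r-k)\,(\psi_{k-1}+\psi_{k+1}).
$$
At most four terms of $\Gamma$ are nonzero at any point. We can therefore choose an absolute constant $a_0\in(0,1]$ with $2\Gamma/p\le1$ and $|\partial_t\Gamma|\le1/(8W)$.

The data distribution has a parameter $\theta\in\mathbb R^{W+1}$. Call $\theta$ *admissible* if $\max_i|\theta_i|\le W^{-5/4}$. A sample $D=(B,S,Z,Y_0,\dots,Y_W)$ has independent components: $B$ is uniform on $\{0,1\}$, $S$ is uniform on $\{-1,1\}$, $Z$ is Bernoulli$(p)$, and $Y_i\sim\mathcal N(\theta_i,\varsigma^2)$. The loss is
$$
\ell(x,D)=c_0\big[H-\sqrt\eta\,y+B(2\tilde g+4S)\big],\qquad \tilde g=\sqrt\eta\,y-\sum_{i=0}^WY_i\,\zeta(t-i)-\frac Zp\,\Gamma .
$$
Finally, put $e=\sqrt\eta\,y-\sum_i\theta_i\zeta(t-i)$ and $g=\mathbb E\tilde g=e-\Gamma$.

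**Lemma 6.** For a small enough constant $c_0>0$ and admissible $\theta$, Assumptions 1–3 hold, and $\nabla\ell(\cdot,D)$ is $\tilde\delta(D)$-Lipschitz. Moreover, for all $x\in X$,
$$
|s_T|\le1\ \Longrightarrow\ G(x)\ge c/W, \tag{11}
$$
$$
G(x)^2\ge c\,\min\{\eta,\ g(x)^2/\eta\}. \tag{12}
$$

*Proof.* **The assumptions.** We have $\|\nabla H\|\le C\sqrt T/W=C$. In the coordinates $(\langle v_k,z\rangle)_k$ and $t$, the Hessian of $H$ has bounded entries and is diagonal apart from at most four of them. Also $\|\nabla\Gamma\|\le C/W$ and $\|\nabla^2\Gamma\|\le C$. Therefore
$$
\|\nabla\ell\|\le Cc_0\big(1+\max_i|Y_i|+ZW\big),\qquad \|\nabla^2\ell\|\le Cc_0\big(1+\max_i|Y_i|+ZW^2\big).
$$
Here $\mathbb E\max_iY_i^2\le C$ and $\mathbb E[ZW^2]=1$. On $X$, the terms of $\ell/c_0$ other than $H$ have bounded second moment, and $H(0)-\inf H\le C$. A small $c_0$ thus gives all three assumptions.

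**The objective.** The mean of $\ell/c_0$ is $H-\sqrt\eta\,y+g$. The deviation from this mean is $-g$ when $B=0$, and $A+4S$ when $B=1$, where $A=2\tilde g-g$. Since $\sum_i\zeta(t-i)^2=1$ on $[0,W]$, the variable $A$ is distributed as
$$
e-(2Z/p-1)\Gamma+2\varsigma\xi,\qquad \xi\sim\mathcal N(0,1).
$$
Use $\mathbb EA=g$ and $(A+4)_++(A-4)_+=A+4+(|A|-4)_+$. On $X$ this gives
$$
F/c_0=H-\sqrt\eta\,y+g+\tfrac\varkappa4|g|+\varkappa+R(e,\Gamma),\qquad R=\tfrac\varkappa4\,\mathbb E(|A|-4)_+ .
$$
The function $R$ is continuously differentiable. The event $|A|>4$ requires $|2\varsigma\xi|>1$, and $\mathbb E|2Z/p-1|\le3$. So both partial derivatives of $R$ tend to zero uniformly as $W\to\infty$.

For large $W$, every element of $\partial\varphi(x)/c_0$ is therefore a normal vector to $X$ plus
$$
\nabla H-\sqrt\eta\,\nabla y+\mu_1\nabla e-\mu_2\nabla\Gamma,\qquad \Big|\mu_j-1-\frac{\varkappa\nu}4\Big|\le\frac\varkappa8, \tag{13}
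$$
where $\nu\in[-1,1]$, and $\nu=\operatorname{sign}g$ if $g\ne0$. In particular $\mu_1,\mu_2\in[\frac12,\frac32]$.

**Proof of (11).** We show that $\operatorname{dist}(0,\partial\varphi(x))\ge c/W$ whenever $s_T\le3$. Both $H$ and $-\Gamma$ are nonincreasing in every $s_k$, and $e$ does not depend on $z$.

First suppose that some $s_j$ lies in $(-\infty,-2]\cup[2,3]$. Then the $v_j$-component of (13) is at most $-1/W$.

Otherwise every $\psi_k$ is $0$ or $1$, and $\psi_T=0$. Choose $k\in\{1,\dots,T\}$ with $r\in[k-1,k]$. There are three cases.

- If $\psi_{k-1}\ne\psi_k$, let $j\in\{k-1,k\}$ have $\psi_j=0$. Then $|s_j|<2$ and $\beta(r-j)=1$, so the $v_j$-component of (13) is at most $-a_0/(2W)$.
- If $\psi_{k-1}=\psi_k=0$, then $t>0$ and $\partial_tH=1/W$.
- If $\psi_{k-1}=\psi_k=1$, then $t<W$ and $\partial_tH=-1/W$.

In the last two cases, the other terms of (13) change the $t$-component by at most $CW^{-5/4}+3/(16W)\le1/(2W)$. The normal cone cannot reduce its magnitude.

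In the remaining cases we found $j$ with $s_j\le3$ and a $v_j$-component at most $-a_0/(2W)$. The ball contributes a normal vector $\lambda z$, with $\lambda>0$ only if $\|z\|=W$. If the whole subgradient has norm at most $1$, then $\lambda\le C/W$. The normal vector then adds at most $3C/W^2$ to that component, and the claim follows.

Now let $|s_T|\le1$. Either $\|x-\hat x\|\ge1/W$, or the claim applies at $\hat x$. In both cases (3) gives (11).

**Proof of (12).** If $g\ne0$, the $y$-component of (13) has the sign of $g$ and magnitude at least $\varkappa\sqrt\eta/8$. At $y=\pm1$, $g$ has the sign of $y$, so the normal cone cannot cancel it. By (3), either $G(x)\ge c\sqrt\eta$ or $g(\hat x)=0$. In the second case $|g(x)|\le C\sqrt\eta\,G(x)$, because $\|\nabla g\|\le C\sqrt\eta$. ∎

We now draw a random instance. The frame $(v_k)$ is uniformly distributed. Independently of it, the $\theta_i$ are independent $\mathcal N(0,\varsigma^2W^{-3})$ variables. Then
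$$
\Pr(\theta\text{ is not admissible})\le2(W+1)e^{-\sqrt W/2}=o(1/N). \tag{14}
$$

Fix a method, and define a *counter* that starts at $0$. If the counter equals $k<T$, it rises to $k+1$ after a round in which $Z=1$ and some query has $|r-(k+1)|<2$. For $i=0,\dots,W$, let $N_i$ be the number of queries with $t\in I_i=[i-\frac12,i+\frac12)$.

**Lemma 7.** With probability at least $0.98$, both of the following hold.

1. If the counter never reaches $T$, then all queries and the output have $|s_T|<1$.
2. If the counter reaches $T$, then $N_i>W^3/4$ for $i=1,\dots,W-1$.

*Proof.* Consider an auxiliary experiment in which each round is answered using $v_j=0$ for all $j$ above the value of the counter after that round. In this experiment, a point proposed while the counter is below $j$ depends on the frame only through $v_1,\dots,v_{j-1}$. Given those vectors, $v_j$ is uniform on a sphere in a subspace of dimension at least $n'-T$. By Chebyshev's inequality, such a point has $|s_j|\ge1$ with probability at most $W^4/(n'-T)$.

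Take a union bound over the $N+1$ points and all $j$. With probability at least $0.99$, every proposed point has $|s_j|<1$ for all $j$ above the current counter $k$.

At such a point, $Q(s_j)$ and $\psi(s_j)$ vanish locally for $j>k$. So do the terms of $\Gamma$ with index at least $k+2$. The term with index $k+1$ affects the answer only if $Z=1$ and $|r-(k+1)|<2$, and then the counter rises. The auxiliary and true answers therefore agree, by induction over the rounds. This proves the first statement.

For the second, queries are chosen before the sample is drawn. The values of $Z$ in the rounds that touch $I_i$ are thus independent Bernoulli$(p)$ variables. By Chernoff's bound, the first $\lfloor W^3/4\rfloor$ of them contain fewer than $W/2$ ones, except with probability $e^{-W/12}$.

At least $W-5\ge W/2$ indices $k$ satisfy $(k-2,k+2)\subset WI_i$. Raising the counter to each of them needs its own round that touches $I_i$ and has $Z=1$. A union bound over $i$ completes the proof. ∎

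A method might try to learn $\theta_i$ from the neighboring intervals before entering $I_i$. The next lemma shows that this saves at most a logarithmic factor.

**Lemma 8.** Let $\mathcal C$ be the event that $N_i>W^3/4$ for $i=1,\dots,W-1$. Then
$$
\mathbb E\sum_{j=1}^N\min\{\eta,\ g(x_j)^2/\eta\}\ \ge\ \frac{c\,W^{5/2}}{\ln^2N}\,\Pr(\mathcal C).
$$

*Proof.* Say that a round *exposes* $Y_i$ if one of its queries has $|t-i|<1$. For $1\le i\le W-1$, the number $M_i$ of such rounds is at most $N_{i-1}+N_i+N_{i+1}$.

Let $\mathcal G$ be generated by the frame, the method's randomness, all values of $B,S,Z$, and all exposed values $Y_i$. The whole run is $\mathcal G$-measurable. Whether a value is exposed is decided before it is drawn, so the likelihood of $\theta$ is a product of Gaussian factors. Given $\mathcal G$, the $\theta_i$ are therefore independent Gaussians with variances $\varsigma^2/(W^3+M_i)$.

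For a query with $t\in I_i$, it follows that $g(x_j)$ is conditionally Gaussian with variance at least
$$
\sigma_i^2=\frac{\varsigma^2}{4(W^3+M_i)}\le\eta^2.
$$
Whatever its conditional mean, $|g(x_j)|\ge\sigma_i$ with conditional probability at least $1/5$. Hence
$$
\mathbb E\Big[\sum_j\min\{\eta,g(x_j)^2/\eta\}\,\Big|\,\mathcal G\Big]\ge\frac{\varsigma^2}{20\eta}\sum_{i=1}^{W-1}\frac{N_i}{W^3+N_{i-1}+N_i+N_{i+1}}. \tag{15}
$$

Call $i\in\{1,\dots,W-1\}$ *balanced* if $N_{i-1}\le2N_i$ and $N_{i+1}\le2N_i$. On $\mathcal C$, each balanced index contributes at least $1/9$ to the last sum.

From an unbalanced index, move to a neighbor whose count is more than twice as large. On $\mathcal C$, at most $\log_2N$ such moves lead to a balanced index or to an endpoint, $0$ or $W$. So there are at least
$$
\frac{W-1}{2\log_2N+1}-2\ge\frac{cW}{\ln N}
$$
balanced indices. Substitute this into (15), and use $\varsigma^2/\eta\ge W^{3/2}/\ln N$. ∎

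**Theorem 2.** Let $\varkappa\in(0,1]$ and let $N$ be large enough. For every method and every integer $W\in[N^{1/10},N]$, there is an instance with smooth losses satisfying Assumptions 1–3 on which at least one of the following holds:
$$
\text{(a)}\quad \mathcal A_N\ge\frac{c\,W^{5/2}}{N\ln^2N},\qquad\qquad \text{(b)}\quad \min\{\mathcal A_N,\mathcal E_N\}\ge\frac c{W^2}.
$$
If $W^4\ge8N$, the instance can be chosen to satisfy (b).

*Proof.* Suppose that $\Pr(\mathcal C)\ge1/2$. The sum in Lemma 8 is at most $N$, so by (14) the inadmissible parameters contribute $o(1)$ to its expectation. By (12), some admissible instance satisfies (a).

Suppose instead that $\Pr(\mathcal C)<1/2$. By Lemma 7 and (14), with probability at least $0.4$ the parameter is admissible, and all queries and the output have $|s_T|<1$. This probability is then at least $0.4$ for some fixed admissible instance. On that instance (11) gives (b).

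The event $\mathcal C$ requires $N>(W-1)W^3/4\ge W^4/8$, which proves the last statement. ∎

**Corollary 1.** Let $\varkappa\in(0,1]$, and measure errors in the worst case over all dimensions and all instances satisfying Assumptions 1–3.

1. For large $N$, the minimax average error satisfies
$$
\frac c{(N\ln^2N)^{4/9}}\ \le\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathcal A_N\ \le\ C\Big(\frac{\ln N}N\Big)^{4/9}.
$$
2. Let $a\in[4/9,1/2]$. Up to logarithmic factors, Algorithm 1 attains $\mathcal E_N\lesssim N^{-a}$ and $\mathcal A_N\lesssim N^{5a/4-1}$ simultaneously. Every method with $\mathcal E_N\lesssim N^{-a}$ has $\mathcal A_N\gtrsim N^{5a/4-1}$.
3. Every method has $\mathcal E_N\ge cN^{-1/2}$.

*Proof.* For part 1, combine Remark 2 with Theorem 2 for $W\asymp(N\ln^2N)^{2/9}$.

For part 2, apply Theorem 1 with $m\asymp\min\{N^a,\sqrt N/\ln N\}$. Conversely, take $W$ smaller than $N^{a/2}$ by a logarithmic factor large enough that the assumed bound on $\mathcal E_N$ excludes (b). Then (a) holds.

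For part 3, take $W=\lceil(8N)^{1/4}\rceil$. ∎

**Remark 3.** The hard instances are high-dimensional, and the diameter of $X$ grows with $N$. Their smoothness constants $\tilde\delta(D)$ have bounded mean, as Zhu et al. (2023) assume, but are not uniformly bounded. Theorem 2 therefore does not exclude faster rates in fixed dimension or under mean-square smoothness.

## 5 Conclusion

For weakly convex losses, any positive amount of mean–semideviation robustness changes the optimal average stationarity from $N^{-1/2}$ to $N^{-4/9}$, up to logarithmic factors. The risk-neutral rate can still be recovered for a final output, at the cost of average error $N^{-3/8}$ along the way. One algorithm attains both endpoints and every optimal pair between them.

The powers of the logarithms remain open. The numerical constants in Algorithm 1 were chosen to keep the proofs short, and we make no claim about its practical performance.
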